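# Almost Surely Collision-Free Bearing-Only Formation Tracking for Euler–Lagrange Systems with Unknown Leader Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study formation tracking for uncertain Euler–Lagrange point agents with bounded disturbances on a fixed, undirected, bearing-localizable graph. Each follower measures only its own velocity and the bearings of its neighbors. The followers share a clock and an orientation, but exchange no messages. The target formation may translate and scale in an unknown way, provided that its velocity, acceleration and jerk are bounded and its inter-agent distances are bounded above and away from zero. We construct a control law that needs neither a plant model nor any of these bounds, and that uses an arbitrarily small random dither during the first unit of time. From every collision-free initial state, with probability one, no collision occurs, the torques are continuous and bounded, and the position error decays exponentially at a prescribed rate. In dimension $d\ge2$, the probability that two agents come within distance $\gamma$ on a finite horizon is $O(\gamma^{d-1})$. For large enough initial gains, this bound holds on the infinite horizon. The exponent $d-1$ is optimal among laws that remain locally Lipschitz in states and bearings up to collisions.

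## 1. Introduction

Bearing-based formation control specifies the desired shape of a group by the directions between neighboring agents. It rests on the theories of bearing rigidity and bearing localizability (Zhao & Zelazo, 2016a,b). A control law is called *bearing-only* if directions are also the only inter-agent measurements. Zhao, Li, and Ding (2019) gave such laws for leaders with constant velocity. For single integrators, Nguyen, Vu, Pham, and Trinh (2023) handled unknown leader velocities with adaptive gains on the edges, assuming that no collision occurs.

For Euler–Lagrange followers, Cheng, Guay, Wang, and Che (2025, Theorem 1) proved asymptotic tracking of leaders whose common velocity is generated by a known linear system. Their law needs relative positions, relative velocities, a regressor, communication, and an observer gain chosen from the graph Laplacian. The theorem assumes that no collision occurs. They verify this assumption for initial states close to the target.

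Song, Liu, and Feng (2026a) removed the communication and the range measurements by using bearings and bearing rates. For time-varying leader velocities, their result is local, needs a known acceleration bound, and gives an ultimately bounded position error. Song, Liu, and Feng (2026b) obtained global practical tracking for planar double integrators on graphs containing a Henneberg-type subgraph. That result again uses bearing rates and assumes that no collision occurs. As their Remark 1 explains, global statements in this field are customarily conditional on that assumption. The usual repulsive potentials cannot remove it, because they depend on distances.

In this paper, we prove a global tracking theorem that has collision avoidance as a conclusion. There are three contributions.

First, we design a law that uses no distances, bearing rates, communication, regressor or leader model, and whose parameters need no global information. Suppose that the target is localizable, has bounded velocity, acceleration and jerk, and has distances bounded above and away from zero. Under the standard bounds on the dynamics, every collision-free solution then converges exponentially at a prescribed rate with bounded torques.

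Second, we show that a small initial dither makes the solution from every collision-free initial state almost surely collision-free. This covers all pairs of agents, including those that do not sense each other. On each finite horizon, an approach within distance $\gamma$ has probability $O(\gamma^{d-1})$.

Finally, we prove a matching lower bound for all laws that remain locally Lipschitz in states and bearings up to collisions. No deterministic law in this class avoids collisions from every initial state.

Several ingredients have precedents. Potentials of degree one, whose gradients depend only on bearings, appear in Zhao et al. (2019). Signum feedback of projected errors with edge gains appears in Nguyen et al. (2023), and a bearing-driven reference velocity appears in Song et al. (2026a). We absorb a smooth disturbance into the energy function as in Xian, de Queiroz, Dawson, and McIntyre (2004). Raising a gain when an error threshold is violated follows Miller and Davison (1991). Excluding collisions by a phase-volume estimate is classical in mechanics (Saari, 1973; Aizenman, 1978). Our law is built so that this estimate applies to a dissipative adaptive closed loop with a prescribed initial state.

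Section 2 formulates the problem, Section 3 contains the results and proofs, and Section 4 gives an example.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathrm{col}$ stacks vectors, and $\otimes$ is the Kronecker product. For a unit vector $g$, let $\mathcal P_g=I_d-gg^T$. Probability is denoted by $\mathbb P$ and Lebesgue measure by $\mathrm{vol}$. Solutions are understood in the sense of Carathéodory, and differential inequalities hold almost everywhere.

## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory and Formation

Consider $n\ge3$ agents with positions $q_i\in\mathbb R^d$, $d\ge2$. The leaders are $\mathcal V_l=\{1,\dots,n_l\}$, and the other $n_f\ge1$ agents form the follower set $\mathcal V_f$. Their stacked positions are $q_l$ and $q_f\in\mathbb R^N$, where $N=dn_f$. The sensing graph is fixed and undirected, and $\mathcal N_i$ is the neighbor set of agent $i$. Define
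$$
q_{ij}=q_i-q_j,\qquad g_{ij}=\frac{q_{ij}}{\|q_{ij}\|},\qquad d_{\min}=\min_{i\ne j}\|q_{ij}\|.
$$
A *collision* means $d_{\min}=0$. The minimum runs over all pairs, adjacent or not.

Constant desired bearings $g_{ij}^*=-g_{ji}^*$ are given on the edges. A *target formation* is a trajectory $q^*(t)=\mathrm{col}(q_l(t),q_f^*(t))$ that has these bearings at all times.

The bearing Laplacian $\mathcal B$ has off-diagonal blocks $-\mathcal P_{g_{ij}^*}$ on edges and zero elsewhere. Its diagonal blocks are $\sum_{j\in\mathcal N_i}\mathcal P_{g_{ij}^*}$. Partitioning it into leader and follower blocks gives $\mathcal B_{fl}q_l+\mathcal B_{ff}q_f^*=0$.

Index the edges with at least one follower endpoint by $k=1,\dots,m$, and orient each as $k=(i,j)$ with $i\in\mathcal V_f$. Write $z_k=q_{ij}$, $z_k^*=q_i^*-q_j^*$, $g_k=g_{ij}$, $g_k^*=g_{ij}^*$ and $\mathcal P_k=\mathcal P_{g_k^*}$. A vector $y\in\mathbb R^N$ is always extended by $y_j=0$ for $j\in\mathcal V_l$. Then
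$$
y^T\mathcal B_{ff}\,y=\sum_{k=(i,j)}\|\mathcal P_k(y_i-y_j)\|^2. \tag{1}
$$

### 2.2. Euler–Lagrange Systems

Follower $i$ obeys
$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i+G_i(q_i)=\tau_i+\Delta_i(t), \tag{2}
$$
where $\tau_i$ is the torque, $G_i$ is the gravity term and $\Delta_i$ is a disturbance.

**Assumption 1.** The maps $M_i,C_i,D_i,G_i$ are continuously differentiable, $M_i$ is symmetric, and $\dot M_i-2C_i$ is skew-symmetric. There are positive constants $\underline m,\bar m,c_0$ such that
$$
\underline m I_d\le M_i\le\bar m I_d,\qquad \|C_i(q_i,\dot q_i)\|\le c_0(1+\|\dot q_i\|).
$$
The maps $D_i$ and $G_i$ are bounded, and $\Delta_i$ is measurable and bounded.

### 2.3. Problem Formulation

The leader trajectories and the disturbances are fixed, unknown functions of time.

**Problem 1.** Follower $i$ knows the time $t$, the vectors $g_{ij}^*$, $j\in\mathcal N_i$, and some common design constants. It measures $\dot q_i$ and $g_{ij}$, $j\in\mathcal N_i$, in a frame with the common orientation. Find a control law such that, from every collision-free initial state, almost surely no collision occurs and $\tilde q=q_f-q_f^*$ tends to zero.

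**Assumption 2.** The matrix $\mathcal B_{ff}$ is nonsingular.

**Assumption 3.** A target formation exists, and $\underline d\le\|q_i^*(t)-q_j^*(t)\|\le\bar d$ for all $i\ne j$ and $t\ge0$, where $0<\underline d\le\bar d<\infty$.

**Assumption 4.** The trajectory $q_l$ is of class $C^3$, and its first three derivatives are bounded.

None of the constants in these assumptions is known to the agents. Put $b=\sqrt{\lambda_{\min}(\mathcal B_{ff})}>0$. Since $q_f^*=-\mathcal B_{ff}^{-1}\mathcal B_{fl}q_l$, the first three derivatives of $q_f^*$ are bounded in norm by a constant $L$.

**Remark 1.** In Cheng et al. (2025), all leaders have velocity $F\eta$, where $\dot\eta=S\eta$ and $\eta$ is bounded. This implies Assumption 4, and it implies Assumption 3 when the target positions are distinct. Assumption 2 is their localization condition. The standard bounds in Assumption 1 replace their linear parametrization and their boundedness hypothesis on the Coriolis matrix and the regressor.

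## 3. Main Results

We first define the law and prove tracking along every collision-free solution. We then show that collisions have probability zero, and finally establish the lower bound.

### 3.1. Reference Velocity and Control Law

Choose any design constants
$$
\lambda>0,\qquad a\ge4\lambda,\qquad \beta_0,\kappa_0>0,\qquad \mu_0,\bar r\in(0,1], \tag{3}
$$
and let $\nu(t)=e^{-\lambda t}$ and $\mu(t)=\mu_0e^{-2\lambda t}$. From each bearing, follower $i$ computes
$$
\psi_{ij}=\frac{\mathcal P_{g_{ij}^*}g_{ij}+\mu^2g_{ij}}{\sqrt{\|\mathcal P_{g_{ij}^*}g_{ij}\|^2+\mu^2}}. \tag{4}
$$
It generates a reference velocity $\zeta_i$ and applies the torque $\tau_i$ according to
$$
\begin{aligned}
\dot\zeta_i&=-a\zeta_i-f_i+r_i(t), & f_i&=\sum_{j\in\mathcal N_i}\beta_{ij}\psi_{ij},\\
\tau_i&=-\frac{\kappa_i\rho_i\,s_i}{\sqrt{\|s_i\|^2+\mu^2}}, & s_i&=\dot q_i-\zeta_i,
\end{aligned} \tag{5}
$$
where $\zeta_i(0)=\dot q_i(0)$ and
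$$
\rho_i=1+\|\dot q_i\|^2+\|\zeta_i\|^2+\sum_{j\in\mathcal N_i}\beta_{ij}.
$$
The stacked vectors are denoted by $\zeta,s,f,r\in\mathbb R^N$.

The gains $\beta_{ij}$ and $\kappa_i$ are continuous and equal $\beta_0$ and $\kappa_0$ on $[0,1]$. On $(\ell,\ell+1)$, $\ell=1,2,\dots$, their slopes are
$$
\begin{aligned}
\dot\beta_{ij}&=\begin{cases}1&\text{if }\|\mathcal P_{g_{ij}^*}g_{ij}(t)\|>\nu(t)\text{ for some }t\in[\ell-1,\ell],\\0&\text{otherwise,}\end{cases}\\
\dot\kappa_i&=\begin{cases}1&\text{if }\|s_i(t)\|>\mu(t)\text{ for some }t\in[\ell-1,\ell],\\0&\text{otherwise.}\end{cases}
\end{aligned} \tag{6}
$$
Two adjacent followers perform the same test, because $g_{ji}=-g_{ij}$. Hence $\beta_{ij}=\beta_{ji}$ without communication. We write $\beta_k$ and $\psi_k$ for the quantities on edge $k$.

The dither is
$$
r(t)=r^{(p)}\quad\text{for }t\in[2^{-p},2^{-p+1}),\quad p=1,2,\dots, \tag{7}
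$$
and $r(t)=0$ at all other times. The vectors $r^{(p)}$ are independent and uniform on $[-\bar r,\bar r]^N$, so each follower draws its own components.

Call a family of gain functions a *profile* if it is continuous and symmetric on edges, has the above values on $[0,1]$, and has slopes $0$ or $1$ on each later unit interval. There are finitely many profiles on a bounded interval. We will also consider (2) and (5) with a profile fixed in advance.

Away from collisions, the vector field is $C^1$ in the state $x=\mathrm{col}(q_f,\dot q_f,\zeta)$. Solving on successive unit intervals gives a unique maximal collision-free solution, defined on an interval $[0,t_c)$.

Fix a compact set $\mathcal K$ of collision-free initial states $(q_f(0),\dot q_f(0))$. A constant is called *uniform* if it does not depend on the initial state in $\mathcal K$, the dither values or the profile. Unless stated otherwise, $c$ denotes a positive uniform constant that may change from line to line, and $c_T$ may also depend on $T$.

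**Lemma 1.** *Under Assumption 1, the following hold for every profile and every dither realization.*

1. *$\|\zeta(t)\|\le c(1+t)$, and $\|x(t)\|\le c_T$ for $t<\min\{T,t_c\}$. If $t_c<\infty$, then $d_{\min}(t)\to0$ as $t\to t_c$.*
2. *There is $\kappa^*$, depending only on $a,\lambda,d$ and the bounds in Assumption 1, such that $\kappa_i(t_1)\ge\kappa^*$ implies $\|s_i(t)\|\le\mu(t)$ for $t_1+\|s_i(t_1)\|\le t<t_c$.*

*Proof.* Let $\theta=\|\mathcal P_kg_k\|$. The numerator in (4) has squared norm
$$
\theta^2(1+2\mu^2)+\mu^4\le(1+\mu^2)(\theta^2+\mu^2),
$$
so $\|\psi_k\|\le\sqrt2$. Since $\beta_k\le\beta_0+t$, both $\|\zeta\|$ and $\|\dot\zeta\|$ are at most $c(1+t)$.

For $V_i=\frac12s_i^TM_is_i$, skew-symmetry and $s_i^T\tau_i\le0$ give
$$
\dot V_i=s_i^T\big(\tau_i+\Delta_i-M_i\dot\zeta_i-C_i\zeta_i-D_i\dot q_i-G_i\big)\le c_T(1+V_i).
$$
Thus $x$ and $\dot x$ are bounded on bounded intervals. If $t_c<\infty$, then $x$ has a limit at $t_c$, and maximality forces this limit to be a collision.

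Next, (2) and (5) give $\|\dot s_i-M_i^{-1}\tau_i\|\le c_1\rho_i$, where $c_1$ depends only on $a,d$ and the bounds in Assumption 1. Whenever $\|s_i\|\ge\mu$,
$$
\frac{d}{dt}\|s_i\|\le\rho_i\Big(c_1-\frac{\kappa_i}{\sqrt2\,\bar m}\Big).
$$
Set $\kappa^*=\sqrt2\,\bar m(c_1+1+2\lambda)$. We have $\rho_i\ge1$ and $|\dot\mu|\le2\lambda$. Hence, after $t_1$, the function $\|s_i\|-\mu$ has derivative at most $-1$ whenever it is nonnegative. This proves the second claim. ∎

### 3.2. Formation Tracking Control

Assumptions 1–4 are in force in this subsection. Define
$$
\varphi_k=\sqrt{\|\mathcal P_kz_k\|^2+\mu^2\|z_k\|^2},\qquad \Phi=\sum_k\varphi_k,\qquad U=\sum_k\beta_k\varphi_k.
$$
Direct computation gives
$$
\nabla_{z_k}\varphi_k=\psi_k,\qquad \psi_k^Tz_k=\varphi_k,\qquad |\psi_k^Tg_k^*|\le\mu,\qquad \partial_t\varphi_k\le0. \tag{8}
$$
Since $\mathcal P_kz_k=\mathcal P_k(\tilde q_i-\tilde q_j)$, equation (1) yields
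$$
b\|\tilde q\|\le\Phi. \tag{9}
$$

Let $w=\zeta-\dot q_f^*$ and $\delta=-\ddot q_f^*-a\dot q_f^*$. Both $\|\delta\|$ and $\|\dot\delta\|$ are at most $L_\delta=(1+a)L$. The error system is
$$
\dot{\tilde q}=w+s,\qquad \dot w=-aw-f+\delta+r. \tag{10}
$$
For $0<\alpha\le a$, put
$$
Q_\alpha=\tfrac12\|w+\alpha\tilde q\|^2+\tfrac12\alpha(a-\alpha)\|\tilde q\|^2,\qquad W_\alpha=Q_\alpha+U-\delta^T\tilde q.
$$

**Lemma 2.** *On any interval where $\|s_i\|\le\mu$ for all $i\in\mathcal V_f$,*
$$
\dot Q_\alpha+\dot U\le-(a-\alpha)\|w\|^2-\alpha U+\Phi+(w+\alpha\tilde q)^T\delta+R, \tag{11}
$$
$$
\dot W_\alpha\le-(a-\alpha)\|w\|^2-\alpha U+\Phi+(1+a)L_\delta\|\tilde q\|+R. \tag{12}
$$
*Here*
$$
R=(w+\alpha\tilde q)^Tr+\alpha(w+a\tilde q)^Ts+c_2(1+t)\mu,
$$
*and $c_2$ is uniform and independent of $\mu_0$ and $\bar r$.*

*Proof.* By (10),
$$
\dot Q_\alpha=-(a-\alpha)\|w\|^2+(w+\alpha\tilde q)^T(\delta-f+r)+\alpha(w+a\tilde q)^Ts.
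$$
The symmetry of the gains and $\psi_{ji}=-\psi_{ij}$ imply
$$
y^Tf=\sum_{k=(i,j)}\beta_k\psi_k^T(y_i-y_j)\qquad\text{for all }y\in\mathbb R^N.
$$
The vectors $z_k^*$ and $\dot z_k^*$ are bounded and parallel to $g_k^*$. Using (8) and $0\le\dot\beta_k\le1$, we obtain
$$
\tilde q^Tf\ge U-\mu\sum_k\beta_k\|z_k^*\|,\qquad
\dot U\le\Phi+f^T(w+s)+\mu\sum_k\beta_k\|\dot z_k^*\|.
$$
In $\dot Q_\alpha+\dot U$ the terms $f^Tw$ cancel. The two sums multiplied by $\mu$, and the term $f^Ts$, are bounded by a constant times $(1+t)\mu$. This proves (11).

To obtain (12), subtract $\frac d{dt}(\delta^T\tilde q)=\dot\delta^T\tilde q+\delta^T(w+s)$ and absorb $\delta^Ts$ into the last term of $R$. ∎

The next lemma allows some gains to remain small, as long as their edges pass the test in (6). Set
$$
\beta^*=\max\Big\{\frac{8(L_\delta+a^2)}{b},\ \frac{16\,(b+(1+a)L_\delta)}{ab}\Big\}.
$$

**Lemma 3.** *Suppose that, at every $t\in[T_1,t_c)$, all followers satisfy $\|s_i\|\le\mu$, and each edge satisfies $\beta_k\ge\beta^*$ or $\|\mathcal P_kg_k\|\le\nu$. Then*
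$$
\|\tilde q(t)\|+\|w(t)\|^2+U(t)\le c_{T_1}\nu(t),\qquad 0\le t<t_c.
$$

*Proof.* In this proof, uniform constants and times may depend on $T_1$. By Lemma 1, it suffices to prove the estimate after a uniform time.

Lemma 1 and (10) give $\|w\|\le c(1+t)$ and $\|\tilde q\|\le c(1+t)^2$. For $t\ge\max\{T_1,1\}$ we have $r=0$, so $R\le c(1+t)^2\mu\le c\nu$.

An edge with $\|\mathcal P_kg_k\|\le\nu$ has $\varphi_k\le2\nu\|z_k\|\le c\nu(1+\|\tilde q\|)$. By (9), it follows that $\Phi\le U/\beta^*+c\nu(1+\Phi)$. Hence, after a uniform time,
$$
b\|\tilde q\|\le\Phi\le 2U/\beta^*+c\nu. \tag{13}
$$
The choice of $\beta^*$ now gives
$$
(L_\delta+a^2)\|\tilde q\|\le\tfrac14U+c\nu,\qquad
\Phi+(1+a)L_\delta\|\tilde q\|\le\tfrac a8U+c\nu. \tag{14}
$$

Write $Q=Q_{a/2}$, $W=W_{a/2}$ and $E=\|w\|^2+U$. The definition of $Q$ and the identity $Q=\frac14\|w\|^2+\frac14\|w+a\tilde q\|^2$ show that
$$
\max\Big\{\tfrac14\|w\|^2,\ \tfrac{a^2}8\|\tilde q\|^2\Big\}\le Q\le\|w\|^2+a^2\|\tilde q\|^2.
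$$
From (12) and (14),
$$
\dot W\le-\tfrac{3a}8E+c\nu, \tag{15}
$$
$$
Q+\tfrac34U-c\nu\le W\le E+\max\{1,\|\tilde q\|\}\big(\tfrac14E+c\nu\big). \tag{16}
$$

We use these inequalities three times. First, after a uniform time, $\dot W\le0$ whenever $E\ge1$. When $E\le1$, (13) and (16) give $W\le c$. Thus $W\le c$ throughout, and the lower bound in (16) gives $\|\tilde q\|\le c$.

Second, (16) now gives $W\le c(E+\nu)$, so $\dot W\le-W/c+c\nu$. Therefore $W$ lies below a uniform function that tends to zero. By (16), $\|\tilde q\|\le1$ after a uniform time.

Third, from that time on, $W\le\frac54E+c\nu$, and so
$$
\dot W\le-\tfrac{3a}{10}W+c\nu.
$$
Since $3a/10>\lambda$, we get $W\le c\nu$. The lower bound in (16) gives $Q+U\le c\nu$, and (13) gives $\|\tilde q\|\le c\nu$. ∎

**Proposition 1.** *Under Assumptions 1–4, consider a solution of (2), (5), (6) with $t_c=\infty$, for any dither realization. All gains are constant after a finite time, the torques are continuous and bounded, and*
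$$
\|\tilde q(t)\|=O(e^{-\lambda t}),\qquad \|\dot{\tilde q}(t)\|=O(e^{-\lambda t/2}). \tag{17}
$$

*Proof.* Constants here may depend on the solution. Each gain either tends to infinity or is eventually constant.

If $\kappa_i\to\infty$, then Lemma 1 gives $\|s_i\|\le\mu$ for large $t$, and (6) stops the growth of $\kappa_i$. This is a contradiction. So $\kappa_i$ is eventually constant, which by (6) means that $\|s_i\|\le\mu$ for large $t$.

Similarly, an edge whose gain is eventually constant satisfies $\|\mathcal P_kg_k\|\le\nu$ for large $t$. Every other edge eventually has $\beta_k\ge\beta^*$. Lemma 3 therefore applies, and together with (10) it proves (17).

For large $t$ we have $\|z_k\|\ge\underline d/2$, and hence
$$
\|\mathcal P_kg_k\|\le\frac{\varphi_k}{\|z_k\|}\le\frac{2U}{\underline d\,\beta_k}\le\frac{c\nu}{\beta_k}.
$$
If $\beta_k\to\infty$, the right side is eventually below $\nu$, which again contradicts (6). Thus all gains are eventually constant.

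Finally, $\zeta$ and $\dot q_f$ are bounded and $\|\tau_i\|\le\kappa_i\rho_i$. Continuity of $\tau_i$ follows from (5). ∎

### 3.3. Collision Avoidance

For $0<T\le\infty$, define the clearance
$$
\sigma_T=\inf\{d_{\min}(t):0\le t<\min\{T,t_c\}\}.
$$
We show that the dither gives the state a bounded density before any collision can occur, and that the density stays bounded on finite horizons. The next two lemmas use only Assumptions 1 and 3 and the boundedness of $\dot q_l$.

Let $d_0>0$ be the minimum of $d_{\min}(0)$ over $\mathcal K$.

**Lemma 4.** *There is a uniform time $h=2^{-p}<1$ such that $t_c>h$ and $d_{\min}\ge d_0/2$ on $[0,h]$. Moreover, given all dither values other than*
$$
u=\mathrm{col}\big(r^{(p+3)},r^{(p+2)},r^{(p+1)}\big),
$$
*the state $x(h)$ has a density on $\mathbb R^{3N}$ bounded by a uniform constant.*

*Proof.* The first claim holds for all small $h$, because Lemma 1 bounds the velocities. The gains are constant on $[0,h]$.

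Fix the other dither values. The three blocks of $u$ act on $hI_1,hI_2,hI_3$, where $I_1=[\frac18,\frac14)$, $I_2=[\frac14,\frac12)$ and $I_3=[\frac12,1)$. Differentiate the solution with respect to $u$ in a unit direction. Let $r'$ be the corresponding step function, and let $(x_q,x_v,x_\zeta)$ be the derivative of $(q_f,\dot q_f,\zeta)$. This derivative vanishes up to time $h/8$ and satisfies
$$
\dot x_q=x_v,\qquad \dot x_v=A_1x_q+A_2x_v+J(t)x_\zeta,\qquad \dot x_\zeta=A_3x_q-ax_\zeta+r'.
$$
The coefficient matrices are uniformly bounded, since $d_{\min}\ge d_0/2$.

The matrix $J$ is block diagonal with blocks $M_i^{-1}\partial\tau_i/\partial\zeta_i$. Because $s_i(0)=0$, the blocks of $J_0=J(0)$ are
$$
\kappa_0\rho_i(0)\mu_0^{-1}M_i(q_i(0))^{-1}.
$$
Thus $J_0$ and $J_0^{-1}$ are uniformly bounded. Also $\sup_{[0,h]}\|J-J_0\|\to0$ uniformly as $h\to0$.

Gronwall's inequality bounds all three variations by $O(h)$. The equations then give $x_v=O(h^2)$ and $x_q=O(h^3)$. Integrating successively, we obtain, uniformly for $t\le h$,
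$$
\begin{aligned}
x_\zeta(t)&=\int_0^tr'(\theta)\,d\theta+o(h),\\
x_v(t)&=J_0\int_0^t(t-\theta)\,r'(\theta)\,d\theta+o(h^2),\\
x_q(t)&=J_0\int_0^t\tfrac12(t-\theta)^2\,r'(\theta)\,d\theta+o(h^3).
\end{aligned}
$$
Consequently, the map
$$
\Gamma(u)=\mathrm{col}\big(h^{-1}\zeta(h),\ h^{-2}J_0^{-1}\dot q_f(h),\ h^{-3}J_0^{-1}q_f(h)\big)
$$
has derivative $\Pi\otimes I_N+o(1)$, where
$$
\Pi_{jk}=\int_{I_k}\frac{(1-\theta)^{j-1}}{(j-1)!}\,d\theta,\qquad j,k=1,2,3.
$$
The matrix $\Pi$ is nonsingular. Indeed, a polynomial of degree at most two with zero integral on each $I_k$ has three distinct roots, so it vanishes.

Fix $h$ so small that the $o(1)$ term has norm at most half the least singular value of $\Pi$. The domain of $u$ is a cube, so integration along segments gives $\|\Gamma(u)-\Gamma(\hat u)\|\ge\|u-\hat u\|/c$. Hence $u\mapsto x(h)$ is injective, and its Jacobian determinant is uniformly bounded away from zero. Since $u$ is uniformly distributed, the change-of-variables formula completes the proof. ∎

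**Lemma 5.** *For every finite $T$, every initial state in $\mathcal K$ and every $\gamma>0$,*
$$
\mathbb P(\sigma_T\le\gamma)\le c_T\gamma^{d-1}. \tag{18}
$$

*Proof.* Up to time $\min\{T,t_c\}$, the adaptive solution coincides with the solution for one of finitely many fixed profiles. By the union bound, it suffices to treat a single profile imposed in advance. After enlarging $c_T$, we may assume that $3\gamma<\min\{d_0/2,\underline d\}$ and $T>h$.

Condition on all dither values other than $u$. On $[h,T]$ the state then follows a deterministic vector field, whose divergence is
$$
-aN+\sum_{i\in\mathcal V_f}\operatorname{tr}\Big(M_i^{-1}\frac{\partial}{\partial\dot q_i}\big(\tau_i-C_i\dot q_i-D_i\dot q_i\big)\Big). \tag{19}
$$
No bearing appears in (19). Bearings enter only the equation for $\zeta$, and they do not depend on $\zeta$. Thus (19) is continuous on all of $[h,T]\times\mathbb R^{3N}$, including the collision set. In particular, it is bounded on the ball $\mathbb B$ that contains our solutions by Lemma 1.

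The flow from time $h$ to time $t$ is injective and $C^1$ on the open set of states whose solutions remain collision-free through time $t$. By Liouville's formula and (19), its Jacobian determinant is at least $1/c_T$ along solutions that stay in $\mathbb B$. Together with Lemma 4, this gives
$$
\mathbb P\big(t<t_c,\ x(t)\in A\big)\le c_T\,\mathrm{vol}(A\cap\mathbb B)
$$
for every Borel set $A$ and every $t\in[h,T]$.

Any pair at distance at most $3\gamma$ includes a follower. The position of that follower lies in a $d$-dimensional ball of radius $3\gamma$ about the other agent. Therefore
$$
\mathbb P\big(t<t_c,\ d_{\min}(t)\le3\gamma\big)\le c_T\gamma^d.
$$

The function $d_{\min}$ has a uniform Lipschitz constant $v_T$ before $\min\{T,t_c\}$, and it exceeds $3\gamma$ on $[0,h]$. If $\sigma_T\le\gamma$, it must descend from $3\gamma$ to $2\gamma$. It then spends time at least $\gamma/v_T$ at or below $3\gamma$. By Fubini's theorem,
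$$
\frac{\gamma}{v_T}\,\mathbb P(\sigma_T\le\gamma)\le\int_h^T\mathbb P\big(t<t_c,\ d_{\min}(t)\le3\gamma\big)\,dt\le c_T\gamma^d.
$$
Averaging over the conditioned dither values proves (18). ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and apply the law (4)–(7) with any constants satisfying (3). For every collision-free initial state, the following hold with probability one.*

1. *The solution exists for all $t\ge0$, and $\inf_{t\ge0}d_{\min}(t)>0$.*
2. *The errors satisfy $\|\tilde q(t)\|=O(e^{-\lambda t})$ and $\|\dot{\tilde q}(t)\|=O(e^{-\lambda t/2})$, with constants that may depend on the solution.*
3. *The gains $\beta_{ij}$ and $\kappa_i$ are eventually constant, and the torques are continuous and bounded.*

*Hence Problem 1 is solved. Moreover, for every finite $T$,*
$$
\mathbb P(\sigma_T\le\gamma)\le c_T\gamma^{d-1}\qquad\text{for all }\gamma>0,
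$$
*uniformly on compact sets of collision-free initial states. If $\beta_0\ge\beta^*$ and $\kappa_0\ge\kappa^*$, this bound also holds for $T=\infty$.*

*Proof.* If $t_c\le T$, then $\sigma_T=0$ by Lemma 1. Letting $\gamma\to0$ in (18), and using $d\ge2$, shows that this event has probability zero. Taking all integers $T$ gives $t_c=\infty$ almost surely.

Proposition 1 then gives items 2 and 3. Furthermore,
$$
d_{\min}(t)\ge\underline d-\sqrt2\,\|\tilde q(t)\|. \tag{20}
$$
So $d_{\min}$ is continuous, positive, and eventually at least $\underline d/2$. This proves item 1.

Finally, let $\beta_0\ge\beta^*$ and $\kappa_0\ge\kappa^*$. Since $s(0)=0$, Lemma 1 shows that Lemma 3 applies with $T_1=0$ for every realization. By (20), there is a uniform time $T_2$ such that $d_{\min}\ge\underline d/2$ on $[T_2,t_c)$. For $\gamma<\underline d/2$, the events $\sigma_\infty\le\gamma$ and $\sigma_{T_2}\le\gamma$ coincide, and (18) applies. Larger $\gamma$ are covered by enlarging the constant. ∎

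**Remark 2.** Compared with Theorem 1 of Cheng et al. (2025), Theorem 1 removes the no-collision assumption, the leader model, the communication, the relative position and velocity measurements, the regressor and the global gain condition. It also admits scaling maneuvers and disturbances, and it gives a prescribed exponential rate. In return, the law needs a common clock and a random initial signal. Its boundary layer $\mu(t)$ shrinks to zero, so the local slope of the feedback grows even though the torque stays bounded. All our statements assume exact measurements.

Song et al. (2026a,b) do not assume bounded jerk. Without that assumption, our law still gives collision avoidance and exact position tracking.

**Proposition 2.** *Suppose that Assumptions 1–3 hold and that $\dot q_l$ is bounded and globally Lipschitz. Then (18) holds for finite $T$. From every collision-free initial state, almost surely $t_c=\infty$, $\sigma_\infty>0$ and $\tilde q(t)\to0$.*

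*Proof.* Lemmas 1, 4 and 5 still apply, so $t_c=\infty$ almost surely. Fix such a solution. Let $L$ now bound the first two derivatives of $q_f^*$, so that $\|\delta\|\le L_\delta$.

As in Proposition 1, eventually $\|s_i\|\le\mu$ for all $i$, and each edge either has $\beta_k\to\infty$ or eventually satisfies $\|\mathcal P_kg_k\|\le\nu$. The derivation of (13) then shows that, for every $\bar\beta>0$ and all large $t$,
$$
b\|\tilde q\|\le\Phi\le2U/\bar\beta+c\nu. \tag{21}
$$
In particular, (14) holds for large $t$. Inequality (11) does not involve $\dot\delta$. With $\alpha=a/2$, it gives, for large $t$,
$$
\dot Q+\dot U\le-\tfrac a2\|w\|^2-\tfrac{3a}8U+L_\delta\|w\|+c\nu\le-\tfrac a4E+c.
$$
Thus $Q+U$ decreases whenever $E$ exceeds a constant. When $E$ is below that constant, (21) bounds $Q+U$. Hence $U$ is bounded. Now (21) gives $b\limsup\|\tilde q\|\le2\sup U/\bar\beta$ for every $\bar\beta$, so $\tilde q\to0$. Finally, (20) gives $\sigma_\infty>0$. ∎

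Proposition 2 makes no claim about the convergence rate or the boundedness of the torques.

A prescribed safety distance can also be guaranteed for every dither realization, if the initial position error is restricted and the constants are tuned.

**Proposition 3.** *Suppose that Assumptions 1–4 hold. Fix $\lambda,\gamma>0$ and an initial state, with arbitrary velocities, such that*
$$
\sqrt2\,\|\tilde q(0)\|+\gamma<\underline d. \tag{22}
$$
*The remaining constants in (3) can be chosen, depending on this state, on the graph and on the bounds in the assumptions, so that $d_{\min}(t)\ge\gamma$ for all $t\ge0$ and every dither realization.*

*Proof.* Take $a\ge\max\{1,4\lambda\}$, $\beta_0=a(1+4L/b)$ and $\kappa_0=\kappa^*$. By Lemma 1, $\|s_i\|\le\mu$ on $[0,t_c)$. By (9), $U\ge a\Phi+4aL\|\tilde q\|$. Hence
$$
U\ge|\delta^T\tilde q|,\qquad aU\ge\Phi+(1+a)L_\delta\|\tilde q\|.
$$
Put $y=w+a\tilde q$. Then $W_a\ge\frac12\|y\|^2$, and (12) with $\alpha=a$ gives
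$$
\dot W_a\le\|y\|(\|r\|+a\|s\|)+c_2(1+t)\mu.
$$
For fixed $a$, the integrals of $\|r\|+a\|s\|$ and of $c_2(1+t)\mu$ are bounded by a number $\epsilon$ that tends to zero with $\mu_0$ and $\bar r$. The maximum $Y$ of $\|y\|$ on $[0,t]$ satisfies $\frac12Y^2\le W_a(0)+\epsilon Y+\epsilon$. Therefore
$$
Y\le\sqrt{2W_a(0)+2\epsilon}+2\epsilon.
$$
As $a\to\infty$, we have $W_a(0)\le\frac12a^2\|\tilde q(0)\|^2+O(a)$, uniformly in $\mu_0\le1$. Since $\dot{\tilde q}=-a\tilde q+y+s$,
$$
\|\tilde q(t)\|\le\max\big\{\|\tilde q(0)\|,\ (Y+\sqrt n\,\mu_0)/a\big\}.
$$
Choose $a$ large, and then $\mu_0$ and $\bar r$ small. The right side is then as close to $\|\tilde q(0)\|$ as we wish. By (20) and (22), $d_{\min}\ge\gamma$ on $[0,t_c)$, and Lemma 1 gives $t_c=\infty$. ∎

**Remark 3.** Proposition 1 of Cheng et al. (2025) has $\sqrt n$ in place of $\sqrt2$ in (22), together with an additional term involving the initial velocity, observer and parameter errors. Their condition concerns given gains, whereas Proposition 3 selects the gains.

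### 3.4. Limits of Collision Avoidance

Consider any law, possibly centralized, that on some initial interval $[0,t_1]$ has the form
$$
\begin{aligned}
\tau&=H(t,q_f,\dot q_f,g,\xi,r),\\
\dot\xi&=K(t,q_f,\dot q_f,g,\xi,r),\qquad \xi(0)=\xi_0(q_f(0),\dot q_f(0)).
\end{aligned} \tag{23}
$$
Here $\xi$ is finite dimensional and $g$ collects the bearings of all pairs. The measurable random signal $r$ has a deterministic bound, and its distribution does not depend on the initial state.

Call the law *regular* if $H$, $K$ and $\xi_0$ are locally Lipschitz everywhere, including where positions coincide. In this definition, $g$ is an independent variable on a product of unit spheres.

Our law is regular with $t_1=1$. So is the law of Cheng et al. (2025) when its regressor is locally Lipschitz. Barrier laws that become unbounded as a measured distance vanishes are not regular.

**Theorem 2.** *Under Assumptions 1–4, for every regular law there is a compact set $\mathcal K$ of collision-free initial states with the following properties.*

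1. *For every realization of $r$, some initial state in $\mathcal K$ leads to a collision before time $t_1$.*
2. *There is $c>0$ such that $\sup_{\mathcal K}\mathbb P(\sigma_{t_1}\le\gamma)\ge c\gamma^{d-1}$ for all small $\gamma>0$.*

*Proof.* Fix the initial states of the followers other than $n$, with positions distinct from each other and from the leaders. Fix a unit vector $v$. For small $\varepsilon>0$, let $\mathcal D=\{y\perp v:\|y\|\le\varepsilon\}$, and let $\mathcal K$ consist of the states
$$
q_n(0)=q_1(0)+y-\varepsilon v,\qquad \dot q_n(0)=\dot q_1(0)+v,\qquad y\in\mathcal D.
$$
Until $\varepsilon$ is fixed, all constants are independent of $\varepsilon$, $y$ and $r$.

By regularity and the compactness of the spheres, the vector field is bounded near these states, even arbitrarily close to a collision. Up to time $2\varepsilon<t_1$, or up to an earlier collision, the solutions therefore stay in a fixed compact set. All pairs other than $(n,1)$ remain a fixed positive distance apart, and
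$$
q_{n1}(t;y)=y+(t-\varepsilon)v+O(\varepsilon^2),\qquad \dot q_{n1}(t;y)=v+O(\varepsilon). \tag{24}
$$

Fix $r$, and suppose that no $y\in\mathcal D$ leads to a collision by time $2\varepsilon$. Write each point of the ball $\|p\|\le\varepsilon$ as $p=y+(t-\varepsilon)v$, with $y\in\mathcal D$ and $t\in[0,2\varepsilon]$. The map $p\mapsto p-q_{n1}(t;y)$ is continuous. By (24), it sends the ball into itself when $\varepsilon$ is small. Brouwer's theorem gives a fixed point, at which $q_{n1}=0$. This contradiction proves item 1.

Let $y_*$ lead to a collision at time $t_*\le2\varepsilon$. By (24),
$$
\|q_{n1}(t;y_*)\|\ge(t_*-t)/2.
$$
Compare this solution with the one starting from another $y\in\mathcal D$, for as long as both exist. Let $A(t)$ be the largest distance between their vectors $q_f$ on $[0,t]$. Let $B(t)$ be the distance between their vectors $(\dot q_f,\xi)$ at time $t$. The inequality
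$$
\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z\|}
$$
shows that their bearings differ by at most $cA(t)/(t_*-t)$. Regularity then gives
$$
B(t)\le c\|y-y_*\|+c\int_0^t\Big(B(\theta)+\frac{A(\theta)}{t_*-\theta}\Big)d\theta.
$$
By Gronwall's inequality and the monotonicity of $A$,
$$
B(t)\le c\|y-y_*\|+cA(t)\ln\frac{t_*}{t_*-t}.
$$
The logarithm has integral $t_*$ over $[0,t_*]$. Consequently,
$$
A(t)\le\|y-y_*\|+\int_0^tB(\theta)\,d\theta\le(1+c\varepsilon)\|y-y_*\|+c\varepsilon A(t).
$$
Fix $\varepsilon$ small enough that this implies $A(t)\le2\|y-y_*\|$.

If $\|y-y_*\|\le\gamma/2$, the solution from $y$ either collides before $t_*$ or satisfies $\limsup_{t\uparrow t_*}\|q_{n1}(t;y)\|\le\gamma$. In both cases $\sigma_{t_1}\le\gamma$.

For $\gamma\le4\varepsilon$, these values of $y$ include the image of $\mathcal D$ under the homothety with center $y_*$ and ratio $\gamma/(4\varepsilon)$. They therefore occupy at least the fraction $(\gamma/(4\varepsilon))^{d-1}$ of $\mathcal D$, for every realization of $r$. Averaging over $r$ and applying Fubini's theorem proves item 2. ∎

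**Remark 4.** Item 1 shows that a regular law must be randomized to avoid collisions from every initial state. In particular, the no-collision assumption cannot simply be deleted from Theorem 1 of Cheng et al. (2025). Item 2 shows that the exponent in (18) is optimal among regular laws. It also shows that no such law guarantees a common positive clearance on every compact set of collision-free initial states.

## 4. An Example

The following analytical example shows the role of the dither. Let $d=2$, $p(t)=t+\ln(1+t)$ and $l(t)=2+\sin t$. The two leaders and the targets of the two followers are
$$
q_1=\mathrm{col}(0,p+l),\quad q_2=\mathrm{col}(0,p-l),\quad q_3^*=\mathrm{col}(l,p),\quad q_4^*=\mathrm{col}(-l,p).
$$
Each follower is a unit mass and senses both leaders, but not the other follower.

The two desired bearings of each follower are constant and orthogonal, so $\mathcal B_{ff}=I_4$. Assumptions 1–4 hold with $\underline d=\sqrt2$. The formation changes scale, and no finite-dimensional linear time-invariant system generates its velocity.

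Start the followers at rest, each at the other's target. If $r\equiv0$, reflection in the vertical axis combined with exchanging the followers preserves both the closed loop and the initial state. By uniqueness, the followers remain mirror images.

If there were no collision, Proposition 1 would force the first coordinate of $q_3$ to change sign. At its zero we would have $q_3=q_4$. Thus the undithered law collides, whatever its constants are.

With the dither (7) and any $\bar r\in(0,1]$, Theorem 1 applies to the same initial state. Almost surely, the followers pass each other at a positive distance and converge to their targets at rate $\lambda$.

## 5. Conclusion

We have given a communication-free law that uses only bearings and each follower's own velocity. Under Assumptions 1–4, it makes uncertain Euler–Lagrange agents track an unknown moving formation exponentially, with bounded continuous torques and without collisions. These conclusions hold almost surely from every collision-free initial state. The probability of a close approach on a finite horizon has the best possible order among regular laws.

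The proof relies on undirected sensing, a common clock and exact measurements. Directed sensing and measurement noise are not covered.
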